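\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pr}[1]{\mathbb{P}\!\left(#1\right)}
\newcommand{\defax}{\equiv\joinrel\equiv}
\newcommand{\DL}{\mathsf{DLLite^{nf}}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\col}{\mathsf{col}}

\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\begin{document}

\title{The Tractability of Bayesian Networks \\ Specified by DL-Lite: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cozman and Mau\'a showed that Bayesian networks specified in negation-free DL-Lite
have polynomial {\em inferential} and {\em query} complexity for positive queries,
and polynomial {\em domain} complexity for all queries. Their proof develops a dynamic
programming algorithm for counting edge covers. We prove the whole theorem in under
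a page, using only independence and inclusion--exclusion: the probability of a
positive query is an explicit product, with one alternating sum per role. The
argument also recovers their result on most probable explanations, and shows that
domain complexity remains polynomial when the domain size is written in binary.
\end{abstract}

\section{Introduction}
\label{section:Introduction}

A few logical definitions can describe a very large Bayesian network, and the cost
of inference then depends on which constructs the definitions may use. Cozman and
Mau\'a \cite{CM} charted this dependence for languages ranging from propositional
conjunctions to first-order logic. Almost all of these languages lead to hard
problems. The notable exception is $\DL$, the negation-free fragment of the description logic
DL-Lite \cite{Calvanese}, where positive queries are tractable even if the
specification is part of the input. They single out this result as a main
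contribution of their work \cite[Section 4.2]{CM}, and it has by far their longest
proof. It is the theorem we prove here; we do not revisit their completeness results
for other languages.

An example shows where the difficulty lies. Take a population of $N$ people, let the
atoms $\mathsf{author}(a)$ and $\mathsf{cites}(a,b)$ be independent coin flips, and define
\begin{equation}
\label{equation:Citations}
\begin{array}{rcl}
\mathsf{active}(x) & \defax & \mathsf{author}(x) \wedge \exists y : \mathsf{cites}(x,y), \\
\mathsf{noticed}(x) & \defax & \mathsf{author}(x) \wedge \exists y : \mathsf{cites}(y,x).
\end{array}
\end{equation}
Think of $\mathsf{cites}$ as a random $N \times N$ matrix of zeros and ones. If $a$ is
active then row $a$ is nonzero, and if $b$ is noticed then column $b$ is nonzero. Every
row meets every column, so these observations are dependent. However, once we require
some set of columns to be {\em zero}, the rows are still independent, and only the
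number of such columns matters. Inclusion--exclusion therefore needs at most $N+1$ terms.

Section \ref{section:Basics} fixes the definitions. Section \ref{section:Main} states
the theorem and compares our argument with earlier ones, Section \ref{section:More}
draws two consequences, and Section \ref{section:Conclusion} concludes.

{\em The proofs, which use no result from the cited literature, are in Appendix \ref{appendix:Proofs}.}

\section{Some notation and terminology}
\label{section:Basics}

We follow the framework of \cite{CM}. Unary relations are called {\em concepts} and
binary relations are called {\em roles}. A {\em specification} $\mathbb{S}$ gives each
relation $X$ either an {\em assessment}, that is, a rational number $\alpha_X \in [0,1]$,
or a {\em definition axiom} $X(x) \defax \phi_X(x)$. The relations in the {\em body}
$\phi_X$ are the {\em parents} of $X$, and the resulting graph must be acyclic.

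\begin{Definition}
A body in $\DL$ is a conjunction of formulas of the forms
\[
C(x), \qquad \row_r(x) := \exists y : r(x,y), \qquad \col_r(x) := \exists y : r(y,x),
\]
where $C$ is a concept and $r$ is a role. As in the example and the proof given
in \cite{CM}, we also admit conjuncts $\neg A(x)$ when the concept $A$ has an assessment.
\end{Definition}

A body has a single free variable, so only concepts are defined, and every role has an
assessment.\footnote{Assessed relations of other arities cannot occur in a body. If they
are allowed in queries, the proof of Theorem~\ref{theorem:Main} applies unchanged.}
On the domain $\{1,\dots,N\}$, the ground atoms of assessed relations are the
{\em roots} of the network. The roots are independent, each ground atom of $X$ being true
with probability $\alpha_X$, and the axioms determine all other atoms. A {\em root literal}
is a root or its negation.

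An {\em assignment} to a ground atom $X$ is either {\em positive}, $\{X=1\}$, or
{\em negative}, $\{X=0\}$. A set of assignments, or of ground formulas, stands for the
event that all its members hold. A {\em query} is a pair $(\mathbf{Q},\mathbf{E})$ of sets of
assignments. Given a rational $\gamma \in [0,1]$, we must decide whether
$\pr{\mathbf{Q}|\mathbf{E}} > \gamma$; the answer is negative if $\pr{\mathbf{E}}=0$ or if the
query names an individual outside the domain. There are three versions of this problem:
\begin{itemize}
\item in $\mathsf{INF}[\DL]$, the input is $(\mathbb{S},N,\mathbf{Q},\mathbf{E},\gamma)$;
\item in $\mathsf{QINF}[\DL]$, we fix any $\mathbb{S}$, and the input is $(N,\mathbf{Q},\mathbf{E},\gamma)$;
\item in $\mathsf{DINF}[\DL]$, we fix any $\mathbb{S}$, $\mathbf{Q}$ and $\mathbf{E}$, and the input is $(N,\gamma)$.
\end{itemize}
They measure inferential, query and domain complexity respectively. Throughout, $0^0=1$.

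\section{The complexity of $\DL$ specifications}
\label{section:Main}

Here is the theorem of Cozman and Mau\'a \cite[Theorem 17]{CM}.

\begin{Theorem}\label{theorem:Main}
Let $N$ be given in unary. Then $\mathsf{INF}[\DL]$ and $\mathsf{QINF}[\DL]$ are in
$\mathsf{P}$ for queries whose assignments are all positive, and $\mathsf{DINF}[\DL]$ is in
$\mathsf{P}$ for arbitrary queries.
\end{Theorem}

We prove a little more: the probability of a set $\mathbf{M}$ of assignments, $k$ of them
negative, can be computed exactly in time $2^k$ times a polynomial in the size of
$(\mathbb{S},N,\mathbf{M})$. For $k=0$ there is a closed form. Unfolding the definitions
turns $\mathbf{M}$ into a set $\mathbf{L}$ of root literals, together with the requirement
that, for each role $r$, some $m_r$ rows and $n_r$ columns untouched by $\mathbf{L}$
be nonzero. With $q_r = 1-\alpha_r$,
\begin{equation}
\label{equation:Main}
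\pr{\mathbf{M}} \;=\; \pr{\mathbf{L}} \, \prod_{r} \; \sum_{j=0}^{n_r}
(-1)^j \binom{n_r}{j} \, q_r^{\,jN} \left(1-q_r^{\,N-j}\right)^{m_r}.
\end{equation}

\begin{Example}
Take the axioms in Expression (\ref{equation:Citations}), with $N=3$ and both assessments
equal to $1/2$. Let $\mathbf{M}$ say that everybody is active and noticed, and that
$\mathsf{cites}(1,2)$ holds. Then $\mathbf{L}$ consists of $\mathsf{cites}(1,2)$ and the three
$\mathsf{author}$ atoms. Row $1$ and column $2$ are already nonzero, which leaves two rows
and two columns. Hence
\[
\pr{\mathbf{M}} = \frac{1}{16} \left[ \left(\frac{7}{8}\right)^2
- 2 \cdot \frac{1}{8} \left(\frac{3}{4}\right)^2
+ \frac{1}{64} \left(\frac{1}{2}\right)^2 \right] = \frac{161}{4096}. \qquad \Box
\]
\end{Example}

Three remarks place the argument among earlier work.

\paragraph{The original proof}
The unfolding, and the removal of rows and columns settled by observed role atoms, are
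taken from \cite{CM}. From that point on, Cozman and Mau\'a translate the problem into
counting weighted edge covers of four-layer graphs with black and white nodes. Their
Appendix~B solves it with deletion identities, an isomorphism argument and two nested
memoized recursions, followed by a separate case for graphs without dangling edges and an
extension to weights. The sum in Expression (\ref{equation:Main}) replaces all of this.
The result also appears in a conference paper \cite{MC} and a journal article \cite{CMJournal};
our comparison and numbering refer to \cite{CM}, the only version we have examined.

\paragraph{Inclusion--exclusion}
We claim no novelty for the counting technique. When all rows and columns are constrained,
our sum is a rescaling of the known edge cover polynomial of a complete bipartite graph
\cite[Corollary 5]{Akbari}, \cite[Equation (7)]{Mertens}; the unweighted counts are
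tabulated in \cite{OEIS}. In Bayesian networks, inclusion--exclusion over observed
disjunctions goes back at least to Heckerman's Quickscore algorithm \cite{Heckerman}, and we
treat negative assignments in the same manner. Quickscore is exponential in the number of
positive findings. Here the rows need no expansion and the columns are interchangeable,
so the sum is short. Our contribution is the observation that these elementary tools
prove all of Theorem~\ref{theorem:Main}.

\paragraph{Lifted inference}
In \cite{CM}, polynomial domain complexity rests on the liftability of two-variable logic
\cite{Broeck,Skolem}, where existential quantifiers are removed by negative weights, a
device akin to inclusion--exclusion. Liftability extends to unary evidence \cite{Davis} and
to binary evidence of bounded Boolean rank \cite{Darwiche} or bounded treewidth \cite{Kula}.
These results concern a fixed sentence, while in Theorem~\ref{theorem:Main} the specification
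may vary and the positive role evidence is unrestricted. One could apply them role by role
after the unfolding, but that would invoke a general counting algorithm in place of a single sum.

\section{Explanations and large domains}
\label{section:More}

A {\em most probable explanation} of $\mathbf{E}$ is an assignment to all ground atoms that
agrees with $\mathbf{E}$ and has the largest probability among those that do. The other
tractability theorem for $\DL$ in \cite[Theorem 18]{CM} can be read from the same decomposition.

\begin{Theorem}\label{theorem:MPE}
Given a $\DL$ specification, $N$ in unary, and a set $\mathbf{E}$ of positive assignments,
a most probable explanation of $\mathbf{E}$ can be found in polynomial time.
\end{Theorem}

The closed form also yields a statement that is not in \cite{CM}. If $N$ is written in
binary, the probability of a query may have exponentially many digits. We can nevertheless
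compare it with a threshold:

\begin{Theorem}\label{theorem:Binary}
$\mathsf{DINF}[\DL]$ is in $\mathsf{P}$ even when $N$ is given in binary.
\end{Theorem}

\section{Conclusion}
\label{section:Conclusion}

Positive inference in $\DL$ is tractable because roles do not interact, and because a
query affects each role only through some observed entries and two counts. It would be
interesting to know whether inferential complexity, like domain complexity, stays polynomial
for domain sizes in binary; our argument for Theorem \ref{theorem:Binary} needs the
specification and the query to be fixed.

\appendix

\section{Proofs}
\label{appendix:Proofs}

\setcounter{Theorem}{0}

\begin{Theorem}
Let $N$ be given in unary. Then $\mathsf{INF}[\DL]$ and $\mathsf{QINF}[\DL]$ are in
$\mathsf{P}$ for queries whose assignments are all positive, and $\mathsf{DINF}[\DL]$ is in
$\mathsf{P}$ for arbitrary queries.
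\end{Theorem}

\begin{proof}
We must test whether $\pr{\mathbf{Q} \cup \mathbf{E}} > \gamma \, \pr{\mathbf{E}}$, so it is
enough to compute $\pr{\mathbf{M}}$ for a set $\mathbf{M}$ of assignments. Suppose first that
they are all positive, and view $\mathbf{M}$ as a set of ground atoms.

{\em Unfolding.}
Visit the defined concepts once each, children before parents. On visiting $C$, replace
every $C(a)$ in the set by the conjuncts of $\phi_C(a)$, discarding duplicates. This preserves
the event, and the set never has more than $|\mathbf{M}| + N|\mathbb{S}|$ members. By acyclicity
we end with a set $\mathbf{L}$ of root literals, none of them a negated role atom, and some
formulas $\row_r(a)$ and $\col_r(b)$. For each $r(a,b) \in \mathbf{L}$, delete $\row_r(a)$ and
$\col_r(b)$, since they are implied.

View each role $r$ as an $N \times N$ matrix. Let $I_r$ and $J_r$ index the surviving formulas
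$\row_r$ and $\col_r$, and let $F_r$ be the event that all rows in $I_r$ and all columns in
$J_r$ are nonzero. Then
\begin{equation}
\label{equation:Decomposition}
\mathbf{M} \mbox{ holds} \quad \Longleftrightarrow \quad
\mathbf{L} \mbox{ holds and every } F_r \mbox{ holds}.
\end{equation}
No atom of $\mathbf{L}$ lies in a surviving row or column. Thus $\mathbf{L}$ and the events $F_r$
depend on pairwise disjoint sets of roots, and $\pr{\mathbf{M}} = \pr{\mathbf{L}} \prod_r \pr{F_r}$.
Here $\pr{\mathbf{L}}$ is zero if $\mathbf{L}$ contains a root and its negation, and otherwise
it is the product of the probabilities of its literals.

{\em One role.}
Fix $r$ and put $m=|I_r|$, $n=|J_r|$ and $q = 1-\alpha_r$. Take any $j$ columns in $J_r$.
The probability that they are all zero while all rows in $I_r$ are nonzero is
$q^{jN}(1-q^{N-j})^m$: the $jN$ entries of these columns must vanish and, independently, each
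of the $m$ rows needs a one among its other $N-j$ entries. By inclusion--exclusion over the
zero columns,
\[
\pr{F_r} = \sum_{j=0}^{n} (-1)^j \binom{n}{j} \, q^{jN} \left(1-q^{N-j}\right)^m .
\]
This is Expression (\ref{equation:Main}). If $q$ has denominator $v$, the at most $N+1$ summands
have the common denominator $v^{N^2}$, because $jN+(N-j)m \leq N^2$, and each has absolute
value at most $2^N$. So exact evaluation takes polynomial time, which proves the claims on
$\mathsf{INF}$ and $\mathsf{QINF}$.

{\em Negative assignments.}
Remove them one at a time with the identity
\[
\pr{\mathbf{M}', X=0} = \pr{\mathbf{M}'} - \pr{\mathbf{M}', X=1}.
\]
If there are $k$ of them, $\pr{\mathbf{M}}$ becomes a signed sum of $2^k$ probabilities of positive
sets. For a fixed query $k$ is constant, which proves the claim on $\mathsf{DINF}$.
\end{proof}

\begin{Theorem}
Given a $\DL$ specification, $N$ in unary, and a set $\mathbf{E}$ of positive assignments,
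a most probable explanation of $\mathbf{E}$ can be found in polynomial time.
\end{Theorem}

\begin{proof}
Apply Expression (\ref{equation:Decomposition}) to $\mathbf{E}$. If $\mathbf{L}$ is contradictory, every
completion of $\mathbf{E}$ has probability zero and is optimal. Otherwise it suffices to find
the most probable values of the roots subject to $\mathbf{L}$ and the events $F_r$, and then to
evaluate the axioms. A concept root takes the value required by $\mathbf{L}$, if any, and
its more probable value otherwise. Each role is optimized separately.

If $\alpha_r \geq 1/2$, set all entries of $r$ to one. If $\alpha_r < 1/2$, minimize the number of ones.
The ones required by $\mathbf{L}$ lie outside the rows $I_r$ and the columns $J_r$, so at least
$\max(|I_r|,|J_r|)$ more are needed. That many suffice: pair rows in $I_r$ with columns in $J_r$
until either set is exhausted, put a one where each pair crosses, and put a one anywhere
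in each row or column left over.
\end{proof}

\begin{Theorem}
$\mathsf{DINF}[\DL]$ is in $\mathsf{P}$ even when $N$ is given in binary.
\end{Theorem}

\begin{proof}
Fix $\mathbb{S}$, $\mathbf{Q}$ and $\mathbf{E}$, and let $N \geq 1$ be at least the largest individual
in the query. Then $\pr{\mathbf{Q} \cup \mathbf{E}}$ and $\pr{\mathbf{E}}$ are fixed signed sums of instances
of Expression (\ref{equation:Main}), in which $\pr{\mathbf{L}}$, $m_r$ and $n_r$ do not depend on $N$.
A role with $q_r=0$ contributes the factor $1$. Expanding the other factors by the binomial theorem gives
\[
\pr{\mathbf{Q} \cup \mathbf{E}} - \gamma \, \pr{\mathbf{E}} = \sum_{i=1}^t c_i \lambda_i^N,
\qquad c_i = a_i - \gamma b_i,
\]
for fixed rationals $a_i$, $b_i$ and $\lambda_1 > \dots > \lambda_t > 0$. Fix a common denominator $d$
of all $a_i$ and $b_i$, a bound $B \geq \sum_i (|a_i|+|b_i|)$, and $\rho \in (0,1)$ such that
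$\lambda_{i+1} \leq \rho \lambda_i$ for all $i<t$.

Let $\gamma$ have denominator $w$. If every $c_i$ is zero, reject. Otherwise let $c_i$ be the first
nonzero coefficient. Its term has absolute value at least $\lambda_i^N/(dw)$, and the later terms
total at most $B \rho^N \lambda_i^N$ in absolute value. There is a constant $K$ such that
$B\rho^N < 1/(dw)$ whenever $N$ exceeds $K$ times the bit length of $w$. For such $N$, accept
if and only if $c_i>0$. Any other $N$ is at most linear in the length of the input, so we can
write it in unary and apply Theorem \ref{theorem:Main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Akbari}
S.~Akbari and M.~R. Oboudi.
On the edge cover polynomial of a graph.
{\em European Journal of Combinatorics}, 34:297--321, 2013.

\bibitem{Calvanese}
D.~Calvanese, G.~De~Giacomo, D.~Lembo, M.~Lenzerini, and R.~Rosati.
DL-Lite: Tractable description logics for ontologies.
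In {\em AAAI}, 2005.

\bibitem{CM}
F.~G. Cozman and D.~D. Mau\'a.
The complexity of Bayesian networks specified by propositional and relational languages.
arXiv:1612.01120, December 2016.

\bibitem{CMJournal}
F.~G. Cozman and D.~D. Mau\'a.
The complexity of Bayesian networks specified by propositional and relational languages.
{\em Artificial Intelligence}, 262:96--141, 2018.

\bibitem{Heckerman}
D.~Heckerman.
A tractable inference algorithm for diagnosing multiple diseases.
In {\em UAI}, 1989. arXiv:1304.1511.

\bibitem{Kula}
V.~K\r{u}la, Q.~Kuang, Y.~Wang, Y.~Wang, and O.~Ku\v{z}elka.
Tractable weighted first-order model counting with bounded treewidth binary evidence.
arXiv:2511.09174, 2025.

\bibitem{MC}
D.~D. Mau\'a and F.~G. Cozman.
DL-Lite Bayesian networks: A tractable probabilistic graphical model.
In {\em Scalable Uncertainty Management}, 2015.

\bibitem{Mertens}
S.~Mertens.
Domination polynomial of the rook graph.
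{\em Journal of Integer Sequences}, 27, Article 24.3.7, 2024. arXiv:2401.00716.

\bibitem{OEIS}
OEIS Foundation.
{\em The On-Line Encyclopedia of Integer Sequences}, entry A183109.

\bibitem{Broeck}
G.~Van~den Broeck.
On the completeness of first-order knowledge compilation for lifted probabilistic inference.
In {\em NIPS}, 2011.

\bibitem{Darwiche}
G.~Van~den Broeck and A.~Darwiche.
On the complexity and approximation of binary evidence in lifted inference.
In {\em NIPS}, 2013. arXiv:1311.6591.

\bibitem{Davis}
G.~Van~den Broeck and J.~Davis.
Conditioning in first-order knowledge compilation and lifted probabilistic inference.
In {\em AAAI}, 2012.

\bibitem{Skolem}
G.~Van~den Broeck, W.~Meert, and A.~Darwiche.
Skolemization for weighted first-order model counting.
In {\em KR}, 2014. arXiv:1312.5378.

\end{thebibliography}

\end{document}
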